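\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}_\beta}
\newcommand{\G}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dimH}{\dim_{\mathrm H}}

\title{Local Regression Rates Have a Sharp Dimension Spectrum\\ Beyond Lipschitz Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kpotufe showed that $k$-NN regression estimates a Lipschitz function at nearly the rate $n^{-2/(2+d)}$ at every query of local dimension $d$. We determine how far this guarantee can be improved, by any regressor, when the function has smoothness $\beta>1$. For $1\le s<\beta$, the queries at which the exponent in $n^{-2s/(2s+d)}$ cannot be beaten form a set of Hausdorff dimension at most $d(s-1)/\min\{s,\beta-1\}$. A single $C^1$ hypersurface attains this bound for all $s$ and $\beta$.

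A fixed query can also be slow at every sample size. In $\real^D$, the smoothness that is guaranteed to be usable even along a subsequence of sample sizes is $1+(1+o(1))\ln D/D$, whatever $\beta$ is. Finally, we find the worst-case minimax rate in every $L^p$ norm. It is the classical rate exactly when $p\le(2\beta+d)/(\beta-1)$, and beyond that point it does not depend on $\beta$.
\end{abstract}

\section{Introduction}
We study which regression rates at a query $x$ follow from the masses of the balls around $x$. Kpotufe \cite{K11} answered this question for Lipschitz targets. If these masses scale as in dimension $d$, then $k$-NN with a locally chosen $k$ has squared error $\widetilde O(n^{-2/(2+d)})$. This holds simultaneously at all such queries, whatever the shape of the support. He also proved a matching lower bound in $L^2$ for every measure that expands with exponent $d$.

The natural way to seek a better rate is to assume a smoother target. On a flat space, smoothness $\beta$ gives the rate $n^{-2\beta/(2\beta+d)}$ \cite{S80,S82}, and local polynomials carry this over to smooth manifolds \cite{BL07}. For the \emph{integrated} squared error the same rate holds, up to logarithms, on any set of box-counting dimension $d$ \cite{NI20,HS21}. One might therefore hope that it holds at every query of local dimension $d$, or at least that a fixed part of the gain does. The local and uniform extensions of \cite{K11} in \cite{KG13,J19} stop at smoothness one.

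We show that there is no such gain, and we measure the failure sharply in three ways. Our first and main result gives the largest possible Hausdorff dimension of the set of queries at which only smoothness $s<\beta$ can be used. The answer has a corner at $s=\beta-1$ when $\beta>2$. It is attained on an almost flat $C^1$ hypersurface, on which every exponent between the Lipschitz one and the classical one occurs. Our second result concerns one fixed query whose balls have exactly the masses of flat space. The rate there can be polynomially slower at all sample sizes, and the worst exponent tends to the Lipschitz one as the ambient dimension grows, at a speed that we identify. Our third result is the worst-case minimax rate in $L^p$, up to constants. It is attained by a regressor that knows neither the marginal nor $d$.

\subsection{Discussion}
Slow queries have a simple source. Take a hyperplane and raise a bump of height and width $\rho$ on it. Masses of balls change by bounded factors. The height coordinate is a linear function that vanishes off the bump, so its coefficient can be learned only from the roughly $n\rho^d$ samples on the bump. When $n\approx\rho^{-(2+d)}$, the squared error on top of the bump is of order $\rho^2\approx n^{-2/(2+d)}$. This concerns only one sample size and one small region. In a fixed distribution, bumps interfere: one bump reveals the coefficient that another would hide. Our lower bounds arrange many bumps so as to limit this interference, and our upper bounds show that no arrangement does substantially better.

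The closest work we know is that of Bertin and Klutchnikoff \cite{BK26}, on density estimation at a given point of a known domain. They show that local volume determines the rate when polynomial evaluation at the point is stable (a Bernstein--Markov condition), in line with the one-dimensional regression results of Ga\"iffas \cite{G05}. They also show that volume alone does not suffice. On their ladder domain, for smoothness in $(1,2]$, the risk exceeds the rate predicted by volume by a diverging factor. That factor is $n^{o(1)}$, so the exponent is unchanged. In our examples the exponent changes, and our upper bounds assume no stability condition. For Ahlfors regular measures of dimension $d>D-1$ in $\real^D$, polynomial evaluation is always stable \cite{JW84}. Hypersurfaces therefore have the smallest codimension in which regular examples can exist.

Several of our tools are classical. The reduction of a minimax risk to a modulus of continuity follows Donoho \cite{D94}, and the weights of our regressor go back to Sacks and Ylvisaker \cite{SY78}. Our counting arguments use the principle that a matrix close to the identity has large rank (see Alon \cite{A09}). Sparse generations of bumps and sets defined by binary digits are standard in multifractal analysis \cite{J00,F03}. Elbows in $L^p$ rates are familiar for functions of inhomogeneous smoothness \cite{DJKP96}. Here the smoothness is uniform and the elbow comes from the marginal.

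\section{Setup}
We observe $n$ independent pairs $(X_i,Y_i)$, where $X_i$ has a Borel distribution $\mu$ on $\real^D$. Balls $B(x,r)$ are closed and Euclidean, and $\dimH$ denotes Hausdorff dimension.

\subsection{Regression function and noise}
We assume $Y_i=f(X_i)+\mathcal N(0,1)$ with independent noise, as in the lower bound of \cite{K11}. Fix $\beta>1$ and let $\ell=\lceil\beta\rceil-1$. The target belongs to the H\"older ball $\F$ of functions $f\in C^\ell(\real^D)$ such that, in operator norm,
\[
\|\nabla^jf(x)\|\le1\quad(0\le j\le\ell),\qquad
\|\nabla^\ell f(x)-\nabla^\ell f(x')\|\le|x-x'|^{\beta-\ell}
\]
for all $x,x'$. In particular $|f|\le1$ and $f$ is $1$-Lipschitz. The minimax risk at $x$ is
\[
\risk_n(x)=\inf_{\hat f}\sup_{f\in\F}\E\,|\hat f(x)-f(x)|^2 .
\]
The infimum includes regressors that know $\mu$, so our lower bounds persist with unlimited unlabeled data.

\subsection{Weighted regression estimate}
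\label{sec:estimate}
The rule of \cite{K11} for choosing $k$ balances variance and bias without looking at the labels. For our $L^p$ bounds we apply the same principle to arbitrary signed weights. Let $f_n(x)=\sum_iv_i(x)Y_i$, where $v(x)\in\real^n$ minimizes
\begin{equation}
\sum_iv_i^2+\sup_{f\in\F}\Big(f(x)-\sum_iv_if(X_i)\Big)^2. \label{eq:weights}
\end{equation}
The objective is continuous, and is strictly convex and coercive in $v$. The minimizer is therefore unique and continuous in $(x,X_1,\dots,X_n)$.

\subsection{Notions of dimension and usable smoothness}
\begin{definition}
For $d,c>0$, let $\X_{d,c}$ be the set of $x$ with $\mu(B(x,r))\ge cr^d$ for all $0<r\le1$. The points of $\X_d=\bigcup_{c>0}\X_{d,c}$ have {\bf local dimension at most $d$}. The measure $\mu$ is {\bf $d$-regular} with constant $c$ if $cr^d\le\mu(B(x,r))\le r^d/c$ for all $x$ in its support and all $0<r\le1$.
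\end{definition}
If $\mu$ is $(C,d)$-homogeneous in the sense of \cite{K11} on a ball $B(x,r)$ of positive mass, with $r\le1$, then $x\in\X_{d,c}$ for $c=\mu(B(x,r))/C$. A $d$-regular measure is doubling. It also satisfies the two-sided expansion condition of \cite[Theorem 2]{K11} at radii up to its diameter. Our upper bounds use only membership in $\X_d$, while all our examples are $d$-regular.

The {\bf graph measure} of $\phi:[0,1]^d\to\real$ is the law of $(U,\phi(U))$ for $U$ uniform on $[0,1]^d$. If $|\nabla\phi|\le\varepsilon\le1$, the mass of a ball of radius $r$ centered on the graph lies between the corresponding masses in the flat cube at radii $r/\sqrt{1+\varepsilon^2}$ and $r$. Such a measure is $d$-regular with a constant depending only on $d$.

\begin{definition}
Fix $\mu$, $\beta$ and $d$. The {\bf usable smoothness} at $x\in\X_d$ is
\[
s(x)=\sup\big\{s>0:\ \risk_n(x)=O(n^{-2s/(2s+d)})\big\}.
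\]
The {\bf occasionally usable smoothness} is
\[
\bar s(x)=\sup\big\{s>0:\ \risk_n(x)\le n^{-2s/(2s+d)}\text{ for infinitely many }n\big\}.
\]
\end{definition}
Local averaging gives $\bar s(x)\ge s(x)\ge1$; see (\ref{eq:knn}) below. On a flat cube both quantities equal $\beta$.

\section{Overview of results}

\subsection{The dimension of the set of slow queries}
Define the continuous, strictly increasing function
\[
\gamma(s)=\frac{s-1}{\min\{s,\ \beta-1\}},\qquad 1\le s\le\beta .
\]
It runs from $\gamma(1)=0$ to $\gamma(\beta)=1$.

\begin{theorem}
\label{theo:spectrum}
\begin{enumerate}[(a)]
\item For every $\mu$ on $\real^D$, every $d>0$ and all $1\le s<\beta$,
\[
\dimH\{x\in\X_d:\ s(x)\le s\}\le d\,\gamma(s).
\]
\item For every integer $d\ge1$ and every $\varepsilon>0$, there is a $C^1$ function $\phi$ with $|\nabla\phi|\le\varepsilon$ whose graph measure in $\real^{d+1}$ has the following property. Simultaneously for all $\beta>1$ and $1\le s<\beta$, the set $\{x\in\X_d:s(x)=s\}$ is nonempty and
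\[
\dimH\{x\in\X_d:\ s(x)=s\}=d\,\gamma(s).
\]
Moreover, $s(x)=1$ for every $\beta$ on a dense $G_\delta$ subset of the graph.
\end{enumerate}
\end{theorem}
Thus at a topologically typical query of this hypersurface, no smoothness assumption $f\in\F$ improves the exponent of \cite{K11}. The two branches of $\gamma$ reflect two ways of hiding a function. For $s<\beta-1$ it is best to spread one function over many bumps. For $s>\beta-1$ it is best to give each bump its own function.

\subsection{A query that is slow at every sample size}
The lower bounds behind Theorem \ref{theo:spectrum} hold along a sparse sequence of sample sizes. We next ask how slow a query can be at all of them. The answer depends on the ambient dimension.

\begin{theorem}
\label{theo:query}
\begin{enumerate}[(a)]
\item Let $\sigma>1$ solve $(\sigma-1)\sigma^D=\min\{\beta,2\}-1$. For every $\mu$ on $\real^D$, every $d>0$ and every $x\in\X_d$, we have $\bar s(x)\ge\sigma$.
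\item Let $1\le d<D$ be integers, let $m=D-d$, and put
\[
s_m=\Big(1+\frac1m\Big)(m+1)^{1/m}.
\]
There is a $d$-regular $\mu$ on $\real^D$ with $\mu(B(0,r))=r^d$ for all $r\le1$ and the following property. For every $\beta>1$ there is $\alpha<\infty$ such that, for all large $n$,
\[
\risk_n(0)\ge n^{-2s_m/(2s_m+d)}(\ln n)^{-\alpha}.
\]
\end{enumerate}
Consequently, for a fixed integer $d$ and fixed $\beta>1$, the infimum of $\bar s(x)$ over all $\mu$ on $\real^D$ and $x\in\X_d$ is $1+(1+o(1))\ln D/D$ as $D\to\infty$.
\end{theorem}
The last statement holds because both $\sigma-1$ and $s_m-1$ are asymptotic to $\ln D/D$. Part (b) already has content in the plane, where $s_1=4$. There the balls around the origin have the same masses as under the uniform law on $[-1,1]$. Yet the risk stays above $n^{-8/9}$, up to logarithms, however large $\beta$ is.

\subsection{Minimax rates in $L^p$}
Slow queries are rare, but they dominate the high moments of the error. Define
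\[
p_*=\frac{2\beta+d}{\beta-1},\qquad
\Psi_{n,p}=\begin{cases}n^{-\beta/(2\beta+d)}&\text{if }p\le p_*,\\[2pt] n^{-(1+d/p)/(2+d)}&\text{if }p\ge p_*.\end{cases}
\]

\begin{theorem}
\label{theo:Lp}
Let $1\le p<\infty$.
\begin{enumerate}[(a)]
\item For every $\mu$ on $\real^D$ and all $d,c>0$, the estimate of Section \ref{sec:estimate} satisfies
\[
\sup_{f\in\F}\E\int_{\X_{d,c}}|f_n-f|^p\,d\mu\le C\,\Psi_{n,p}^p,
\]
where $C$ depends only on $\beta,d,c,D,p$.
\item Let $1\le d<D$ be integers. For every large $n$ there is a $d$-regular $\mu$ on $\real^D$, with a constant depending only on $d$, such that
\[
\inf_{\hat f}\sup_{f\in\F}\E\int|\hat f-f|^p\,d\mu\ge c'\,\Psi_{n,p}^p,
\]
where $c'>0$ depends only on $\beta,d,p$. The measure can be taken independent of $n$ at the cost of a factor $(\ln n)^{-(2\beta-1)p}$.
\end{enumerate}
\end{theorem}
Part (a) is local in the sense of \cite{K11}: one regressor attains, on each region $\X_{d,c}$, the rate for the unknown dimension of that region. No logarithm is lost, even at $p=p_*$. For $p>2$ the rate is the classical one for smoothness $\min\{\beta,(p+d)/(p-2)\}$, which decreases to $1$ as $p\to\infty$.

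\section{Analysis}
For a finite Borel measure $\nu$ on $\real^D$, define
\[
\G_\nu=\Big\{f\in\F:\int f^2d\nu\le1\Big\},\qquad
\omega_\nu(x)=\sup_{f\in\G_\nu}|f(x)|,\qquad \omega_n=\omega_{n\mu}.
\]
The function $\omega_\nu$ is $1$-Lipschitz and at most $1$, and $\omega_n$ is nonincreasing in $n$. The next lemma is standard in substance \cite{D94} and is proved in the appendix.

\begin{lemma}[Modulus]
\label{lem:modulus}
For every $x$, the following hold.
\begin{enumerate}[(a)]
\item $\inf_{K\in L^2(\nu)}\big\{\|K\|_{L^2(\nu)}+\sup_{f\in\F}|f(x)-\int Kf\,d\nu|\big\}=\omega_\nu(x)$.
\item For $f\in\G_{n\mu}$, $p\ge1$ and any regressor $\hat f$,
\[
\tfrac12\E_f|\hat f(x)-f(x)|^p+\tfrac12\E_{-f}|\hat f(x)+f(x)|^p\ge|f(x)|^p/30.
\]
\item $\omega_n^2(x)/30\le\risk_n(x)\le2\omega_n^2(x)$.
\end{enumerate}
\end{lemma}

Let $A_{x,r}f$ be the $\nu$-average of $f$ over $B(x,r)$. For $f\in\F$,
\begin{equation}
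|f(x)-A_{x,r}f|\le r,\qquad |A_{x,r}f|^2\le\frac1{\nu(B(x,r))}\int_{B(x,r)}f^2d\nu. \label{eq:avg}
\end{equation}
These give the usual bound of bias plus standard deviation,
\begin{equation}
\omega_\nu(x)\le r+\nu(B(x,r))^{-1/2}. \label{eq:knn}
\end{equation}
Taking $\nu=n\mu$ and $r=n^{-1/(2+d)}$ shows that $s(x)\ge1$ on $\X_d$. Finally, let $T_zf$ be the Taylor polynomial of degree $\ell$ of $f\in\F$ at $z$. Integrating the H\"older condition gives
\begin{equation}
|\nabla(f-T_zf)(y)|\le|y-z|^{\beta-1}. \label{eq:taylor}
\end{equation}

\subsection{The dimension of the set of slow queries}
Each slow query has a function that is large there and small in $L^2$. The following lemma limits how many such queries can lie in a region where these functions behave like polynomials. Put
\[
N=\binom{D+\ell}{D}+1,\qquad \eta=\frac1{4N}.
\]

\begin{lemma}[Rank]
\label{lem:rank}
Let $\G\subset\F$ and $z\in\real^D$, and let $\pi$ be a finite measure on a Borel set $S$. For $x\in S$ let $L_x$ be a linear functional on $C(\real^D)$, continuous under locally uniform convergence, with $x\mapsto L_xf$ measurable. Suppose that
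\begin{enumerate}[(i)]
\item $\sup_{f\in\G}|L_xf|>1/2$ for all $x\in S$;
\item $\pi\{x:|L_xf|>\eta\}\le M$ for all $f\in\G$;
\item $|L_x(f-T_zf)|\le\eta$ for all $x\in S$ and $f\in\G$.
\end{enumerate}
Then $\pi(S)\le N^2M$.
\end{lemma}
\begin{proof}
Enumerate a countable dense subset of $\G$, and let $f_x$ be its first member with $|L_xf_x|>1/2$. Suppose $\pi(S)>N^2M$, and draw $x_1,\dots,x_N$ independently from $\pi/\pi(S)$. For $i\ne j$, conditioning on $x_i$ and using (ii) shows that $|L_{x_j}f_{x_i}|>\eta$ has probability less than $N^{-2}$. So there is an outcome in which this happens for no pair $i\neq j$.

For that outcome, (iii) shows that the matrix $(L_{x_j}T_zf_{x_i})_{i,j}$ has diagonal entries larger than $1/2-\eta$ in absolute value, and other entries at most $2\eta$. Since $2\eta(N-1)<1/2-\eta$, it is strictly diagonally dominant and hence invertible. The $N$ polynomials $T_zf_{x_i}$ are then linearly independent. This is impossible in a space of dimension $N-1$.
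\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:spectrum}(a)]
Hausdorff dimension is stable under countable unions, and $\gamma$ is continuous. It therefore suffices to fix $c>0$ and $1<s<\beta$, and to prove that $E=\{x\in\X_{d,c}:s(x)<s\}$ has dimension at most $d\gamma(s)$. We call a set $r$-separated if its points are more than $r$ apart. For $r\le1$, an $r$-separated subset of $\X_{d,c}$ has at most $2^dc^{-1}r^{-d}$ points, because the balls of radius $r/2$ around them are disjoint.

\emph{Reduction to one scale.} Let $n$ be a large power of two. Put $\nu=n\mu$, $w=n^{-1/(2s+d)}$ and $t=w^s$, so that $nt^2w^d=1$. Consider the radii $\rho=2^{-i}w$ for $1\le i\le I$, where $I=O(\ln n)$ is the largest integer with $2^{-I}w\ge t$. For each of them let
\[
S_{n,\rho}=\Big\{x\in\X_{d,c}:\ \sup_{f\in\G_\nu}|A_{x,\rho}f-A_{x,2\rho}f|>t\Big\}.
\]
For $x\in\X_{d,c}$ and $f\in\G_\nu$, (\ref{eq:avg}) gives $|A_{x,w}f|\le c^{-1/2}t$ and $|f(x)-A_{x,2^{-I}w}f|\le2t$. If $x$ lies in no $S_{n,\rho}$, a telescoping sum therefore gives $\omega_n(x)\le(I+2+c^{-1/2})t$. If this holds for all large powers of two, then $s(x)\ge s$, by monotonicity of $\omega_n$ and Lemma \ref{lem:modulus}(c). Hence every point of $E$ lies in $\bigcup_\rho S_{n,\rho}$ for infinitely many $n$.

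\emph{Covering $S_{n,\rho}$.} Let $Z$ be a maximal $\rho$-separated subset of $S_{n,\rho}$, and set $L_x=(A_{x,\rho}-A_{x,2\rho})/t$. No point lies in more than $5^D$ of the balls $B(x,2\rho)$, $x\in Z$. So by (\ref{eq:avg}), for $f\in\G_\nu$,
\begin{equation}
\sum_{x\in Z}|L_xf|^2\le\frac{4}{cn\rho^dt^2}\sum_{x\in Z}\int_{B(x,2\rho)}f^2d\nu\le\frac{4\cdot5^D}{c}\Big(\frac w\rho\Big)^d. \label{eq:bessel}
\end{equation}
Choose $\kappa\in(0,1]$ with $3(2\kappa)^{\beta-1}\le\eta$, and let $R=\kappa(t/\rho)^{1/(\beta-1)}\le1$. Since $s<\beta$, for large $n$ we have $R\ge\kappa w^{(s-1)/(\beta-1)}\ge w\ge2\rho$. If $x\in Z\cap B(z,R)$, then (\ref{eq:taylor}) gives
\[
|L_x(f-T_zf)|\le3\rho(2R)^{\beta-1}/t\le\eta.
\]
Apply Lemma \ref{lem:rank} to $\G_\nu$ and the counting measure on $Z\cap B(z,R)$, with (ii) supplied by (\ref{eq:bessel}). This gives $|Z\cap B(z,R)|\le C(w/\rho)^d$. The set $\X_{d,c}$ is covered by $CR^{-d}$ balls of radius $R$. Writing $\rho=w^u$ with $1\le u\le s$, we obtain
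\[
|Z|\le Cw^{-dH(u)},\qquad H(u)=u-1+\frac{s-u}{\beta-1}.
\]
The function $H$ is affine, with $H(1)=(s-1)/(\beta-1)\le\gamma(s)$ and $H(s)=s-1\le s\gamma(s)$. Thus $H(u)\le u\gamma(s)$ on $[1,s]$. In other words, $S_{n,\rho}$ is covered by $C\rho^{-d\gamma(s)}$ balls of radius $\rho$.

\emph{Summation.} Fix $\epsilon>0$. The radii of all the balls used for a given $n$, raised to the power $d\gamma(s)+\epsilon$, sum to at most $C\sum_\rho\rho^\epsilon\le C_\epsilon w^\epsilon$. This is summable over powers of two, and every tail of the resulting family of balls covers $E$. So $\dimH E\le d\gamma(s)+\epsilon$.
\end{proof}

Part (b) is proved in the appendix. The graph is built in generations. Each generation adds bumps of width $\rho$, spaced about $\rho^\gamma$ apart, to a surface that is very smooth at that scale. The height above the previous surface is then a smooth function that nearly vanishes off the new bumps. It can be used as it stands, or cut off around one bump. These two choices realize the endpoints $u=s$ and $u=1$ of the argument above.

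\subsection{A query that is slow at every sample size}
A query that is always slow has a hidden function at every scale. We compare two estimates of a determinant formed from these functions.

\begin{proof}[Proof of Theorem \ref{theo:query}(a)]
Let $x\in\X_{d,c}$, $b=\min\{\beta,2\}$ and $q>\bar s(x)\geq 1$. It suffices to show that $(q-1)q^D\ge b-1$. Choose $s$ and $\theta>1$ with $\bar s(x)<s<\theta s<q$. By Lemma \ref{lem:modulus}(c), $\omega_n(x)>n^{-s/(2s+d)}$ for all large $n$.

Fix an integer $k>D$. For small $\delta>0$ and $1\le i\le k$, put $r_i=\delta^{q^i}$, $w_i=r_i^\theta$ and $t_i=w_i^s$. Taking $n=\lfloor w_i^{-(2s+d)}\rfloor$ and scaling down a member of $\G_{n\mu}$, we find $f_i\in\F$ with
\[
f_i(x)=t_i,\qquad \int f_i^2d\mu\le2t_i^2w_i^d.
\]
Let $M_{ij}=f_i(x)-A_{x,r_j}f_i$, with averages taken under $\mu$, and let $\delta\to0$. For $j\le i$, (\ref{eq:avg}) gives $|A_{x,r_j}f_i|\le(2/c)^{1/2}t_i(w_i/r_i)^{d/2}=o(t_i)$. For $j>i$ it gives $|M_{ij}|\le r_i^q=o(t_i)$. So $(M_{ij}/t_i)$ tends to a triangular matrix with unit diagonal. For small $\delta$ it follows that
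\[
|\det M|\ge\tfrac12\prod_{i\le k}t_i\ge\tfrac12\prod_{i\le k}r_i^q .
\]

For an upper bound, let $x+z_j$ be the barycenter of $\mu$ on $B(x,r_j)$. A first-order Taylor expansion gives $M_{ij}=-\langle\nabla f_i(x),z_j\rangle+E_{ij}$, with $|E_{ij}|\le r_j^b$. The first term defines a matrix of rank at most $D$ whose $j$th column has entries at most $r_j$ in absolute value. Expand $\det M$ multilinearly in the columns. Each nonzero term uses at least $k-D$ columns of $E$. Since the $r_j$ decrease,
\[
|\det M|\le2^kk!\prod_{j\le k}r_j\prod_{j\le k-D}r_j^{b-1}.
\]
Comparing powers of $\delta$ yields $(q-1)\sum_{j\le k}q^j\ge(b-1)\sum_{j\le k-D}q^j$. Letting $k\to\infty$ gives $(q-1)q^D\ge b-1$.
\end{proof}

For the lower bound, we cut a flat ball into annuli and move them off the plane, using the $m$ normal directions in rotation.

\begin{proof}[Proof of Theorem \ref{theo:query}(b)]
Let $q=(m+1)^{1/m}$ and $s=s_m=q(m+1)/m$. Put $r_0=1$ and $r_j=2^{-q^j/(q-1)}$ for $j\ge1$. Then $r_j\le r_{j-1}/2$ for $j\ge1$, and $r_j=r_{j-1}^q$ for $j\ge2$. Let $e_1,e_2,\dots$ run periodically through the standard basis of $\real^m$, and set $y_j=r_je_j/2$. For $U$ uniform on the unit ball of $\real^d$, let $\mu$ be the law of
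\begin{equation}
X=\Big(\sqrt{|U|^2-r_j^2/4}\;\frac U{|U|},\ y_j\Big)\in\real^d\times\real^m
\qquad\text{when }r_j<|U|\le r_{j-1}. \label{eq:stairs}
\end{equation}
We call the image of the $j$th annulus the $j$th piece. Since $|X|=|U|$, we have $\mu(B(0,r))=r^d$ for $r\le1$. The routine check that $\mu$ is $d$-regular is in the appendix.

For $k\ge1$, define the following functions of $y\in\real^m$:
\[
\lambda_k(y)=r_k\Big(1-\sum_{j=\max\{1,k-m+1\}}^k\frac{2\langle y,e_j\rangle}{r_j}\Big),
\qquad P_k=\prod_{i\ge0:\ k-im\ge1}\lambda_{k-im}.
\]
The vectors $e_j$ in the sum are distinct, so $\lambda_k(y_j)=0$ for each index $j$ in the sum. For $j>k$ we have $0\le\lambda_k(y_j)\le r_k=\lambda_k(0)$. Hence $P_k$ vanishes on the first $k$ pieces. On the remaining pieces, whose total mass is $r_k^d$, it lies between $0$ and $P_k(0)$. For $k\ge2$,
\[
P_k(0)\ge\prod_{i\ge0}r_k^{q^{-im}}=r_k^{(m+1)/m}=r_{k-1}^s.
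\]

Fix a smooth, compactly supported $\zeta$ that equals $1$ on the unit ball of $\real^D$. The polynomial $P_k$ is a product of at most $k$ affine functions with coefficients bounded by $2$. By the Leibniz rule, $C^{-k}\zeta P_k\in\F$ for some $C=C(\beta,D)\ge1$.

Given a large $n$, let $w=n^{-1/(2s+d)}$ and choose $k$ with $r_k\le w<r_{k-1}$. Then $w^s\le P_k(0)$, so $f=C^{-k}w^s\zeta P_k/P_k(0)$ belongs to $\F$. Also $n\int f^2d\mu\le nw^{2s}r_k^d\le1$. Thus $\omega_n(0)\ge C^{-k}w^s$. Since $k=O(\ln\ln n)$, Lemma \ref{lem:modulus}(c) completes the proof.
\end{proof}

\subsection{Minimax rates in $L^p$}
Write $\tau_n=n^{-1/(2+d)}$ and $\epsilon_n=n^{-\beta/(2\beta+d)}$. A direct computation gives
\begin{equation}
p_*=2+\frac{2+d}{\beta-1},\qquad \epsilon_n^{p_*}=n^{-\beta/(\beta-1)}=\tau_n^{p_*+d}. \label{eq:exponents}
\end{equation}
Treating each level of $\omega_\nu$ separately would lose a logarithm at $p=p_*$. We avoid this by applying Lemma \ref{lem:rank} to all levels at once.

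\begin{lemma}[Moments]
\label{lem:moments}
Let $\nu$ have total mass at most $2n$. Let $S$ be a Borel set such that $\nu(B(x,r))\ge c_0nr^d$ for all $x\in S$ and $\tau_n\le r\le1$. Then $n^{-1}\int_S\omega_\nu^p\,d\nu\le C\Psi_{n,p}^p$, where $C$ depends only on $\beta,d,c_0,D,p$.
\end{lemma}
\begin{proof}
Write $\omega=\omega_\nu$. By (\ref{eq:knn}), $\omega\le C_0\tau_n$ on $S$, with $C_0=1+c_0^{-1/2}$. It suffices to treat $p=p_*$. Smaller $p$ then follow from H\"older's inequality, and larger $p$ from $\omega^p\le(C_0\tau_n)^{p-p_*}\omega^{p_*}$ and (\ref{eq:exponents}).

Let $C_1=\max\{C_0^2,4/(c_0\eta^2)\}$. Choose $\kappa>0$ with $(2\kappa)^{\beta-1}\le\eta$ and $\kappa^{\beta-1}C_0\le1$. For $x\in S$ with $\omega(x)>0$, define
\[
w(x)=\Big(\frac{C_1}{n\omega^2(x)}\Big)^{1/d},\qquad
R(x)=\kappa\Big(\frac{\omega(x)}{w(x)}\Big)^{1/(\beta-1)}.
\]
Then $w\ge\tau_n$ and $R\le1$. Moreover $(R/w)^{\beta-1}=\kappa^{\beta-1}C_1^{-\beta/d}(\omega/\epsilon_n)^{(2\beta+d)/d}$. So for a large constant $C_2$,
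\[
\tau_n\le w\le R\le1\qquad\text{on }S'=\{x\in S:\omega(x)>C_2\epsilon_n\}.
\]
The set $S\setminus S'$ contributes at most $2(C_2\epsilon_n)^{p_*}$ to the quantity we are bounding.

Fix $z\in\real^D$. We apply Lemma \ref{lem:rank} to $\G_\nu$ on $S_z=\{x\in S':|x-z|\le R(x)\}$, with
\[
d\pi=\omega^2d\nu,\qquad L_xf=\frac{f(x)-A_{x,w(x)}f}{\omega(x)}.
\]
For $f\in\G_\nu$, (\ref{eq:avg}) and the choice of $C_1$ give $|A_{x,w(x)}f|\le\eta\,\omega(x)/2$. This proves (i). It also shows that $|L_xf|>\eta$ forces $|f(x)|>\eta\,\omega(x)/2$, so (ii) holds with $M=4/\eta^2$. Finally $B(x,w(x))\subset B(z,2R(x))$, so (\ref{eq:taylor}) gives
\[
|L_x(f-T_zf)|\le\frac{w(x)(2R(x))^{\beta-1}}{\omega(x)}=(2\kappa)^{\beta-1}\le\eta,
\]
which is (iii). We conclude that $\int_{S_z}\omega^2d\nu\le4N^2/\eta^2$ for every $z$.

Now integrate over $z$ with respect to $\nu$. By Fubini's theorem,
\[
c_0n\int_{S'}\omega^2R^d\,d\nu\le\int_{S'}\omega^2(x)\,\nu(B(x,R(x)))\,d\nu(x)\le8nN^2/\eta^2.
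\]
Since $\omega^2R^d=\kappa^d(n/C_1)^{1/(\beta-1)}\omega^{p_*}$, this says that $n^{-1}\int_{S'}\omega^{p_*}d\nu\le Cn^{-\beta/(\beta-1)}=C\epsilon_n^{p_*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:Lp}(a)]
Let $X_{n+1}\sim\mu$ be an independent query. Put $\nu'=\sum_{i\le n}\delta_{X_i}$ and $\nu=\nu'+\delta_{X_{n+1}}$. By Lemma \ref{lem:modulus}(a) with $v_i=K(X_i)$, the minimum of (\ref{eq:weights}) is at most $\omega_{\nu'}^2(x)$. Members of $\F$ are bounded by $1$, so $f\in\G_{\nu'}$ implies $f/\sqrt2\in\G_\nu$. Thus $\omega_{\nu'}\le\sqrt2\,\omega_\nu$. Given $X_1,\dots,X_{n+1}$, the error at $X_{n+1}$ is therefore Gaussian with second moment at most $2\omega_\nu^2(X_{n+1})$. It follows that
\[
\E\int_{\X_{d,c}}|f_n-f|^pd\mu\le C_p\,\E\big[\omega_\nu^p(X_{n+1})\,\mathbf 1\{X_{n+1}\in\X_{d,c}\}\big].
\]

Let $S$ be the closed set of all $x$ that satisfy the mass condition of Lemma \ref{lem:moments} with $c_0=2^{-d-1}c$. Both $\nu$ and $S$ are symmetric functions of the $n+1$ points. By exchangeability and Lemma \ref{lem:moments},
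\[
\E\big[\omega_\nu^p(X_{n+1})\,\mathbf 1\{X_{n+1}\in S\}\big]=\frac1{n+1}\,\E\int_S\omega_\nu^p\,d\nu\le C\Psi_{n,p}^p.
\]
A point $x\in\X_{d,c}$ lies in $S$ provided $\nu'(B(x,r))\ge cnr^d/2$ for all radii $r=2^{-j}\in[\tau_n/2,1]$. By Chernoff's bound, each of these $O(\ln 2n)$ conditions fails with probability at most $\exp(-2^{-d-3}cn^{2/(2+d)})$. Since $\omega_\nu\le1$, the event $X_{n+1}\in\X_{d,c}\setminus S$ contributes less than any fixed negative power of $n$.
\end{proof}

The lower bound of part (b) is the single bump described in the introduction. The details are in the appendix.

\section{Final remark}
Theorem \ref{theo:query} identifies the worst value of $\bar s(x)-1$ only asymptotically in $D$. We do not know its exact value in a given dimension, for instance whether $s_1=4$ is optimal in the plane for large $\beta$. Also, the upper bounds in Theorems \ref{theo:spectrum} and \ref{theo:query} concern the minimax risk for a given $\mu$. Unlike Theorem \ref{theo:Lp}(a), they do not assert that a regressor ignorant of $\mu$ attains them.

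\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:modulus}}
(a) The set $\F$ is convex and symmetric. By the Arzel\`a--Ascoli theorem it is compact under locally uniform convergence. The function
\[
\Lambda(K,f)=\|K\|_{L^2(\nu)}+f(x)-\int Kf\,d\nu
\]
is continuous and convex in $K$, and continuous and affine in $f$. The minimax theorem \cite{Si58} gives $\inf_K\sup_f\Lambda=\sup_f\inf_K\Lambda$. By symmetry of $\F$, the left side is the infimum in the statement. On the right side, the inner infimum is $f(x)$ if $f\in\G_\nu$ and $-\infty$ otherwise.

(b) The Kullback--Leibler divergence between the sample laws $P_f$ and $P_{-f}$ is $2n\int f^2d\mu\le2$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{T09}, $P_f(E)+P_{-f}(E^c)\ge e^{-2}/2$ for every event $E$. Take $E=\{\hat f(x)f(x)\le0\}$. The error is at least $|f(x)|$ on $E$ under $f$, and on $E^c$ under $-f$. The claim follows since $e^{-2}/4>1/30$.

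(c) The lower bound is (b) with $p=2$. For the upper bound, let $\nu=n\mu$. The estimate $\sum_iK(X_i)Y_i$ has mean $\int Kf\,d\nu$. Its variance is at most $\int K^2(f^2+1)\,d\nu\le2\|K\|_{L^2(\nu)}^2$. Now apply (a). \qed

\section{Proof of Theorem \ref{theo:spectrum}(b)}
\label{app:graph}
Write points of $\real^{d+1}$ as $(u,y)$. Fix two smooth functions with values in $[0,1]$. The first is $\psi$ on $\real^d$, equal to $1$ on $[0,1]^d$ and to $0$ outside $[-1,2]^d$. The second is $\chi$ on $\real^{d+1}$, equal to $1$ on $[-\frac14,\frac14]^{d+1}$ and to $0$ outside $[-\frac12,\frac12]^{d+1}$. By scaling, there is $\kappa=\kappa(\beta,d)\in(0,1]$ such that
\begin{equation}
h(u,y)=\kappa\,y\,\chi(0,y)\qquad\text{and}\qquad
h_{z,g}(u,y)=\kappa\,g^{\beta-1}y\,\chi\Big(\frac{u-z}g,\frac yg\Big) \label{eq:tests}
\end{equation}
belong to $\F$ for all $z\in\real^d$ and $0<g\le1$.

\paragraph{The graph.}
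Let $(\gamma_k)$ be a dense sequence in $(0,1)$, and choose $\delta\in(0,1]$ with $\delta\|\nabla\psi\|_\infty\le\min\{\varepsilon,1\}$. We define integers $a_k<b_k$ and smooth periodic functions $\phi_k$ inductively, starting from $b_0=1$. Given $\Phi_k=\sum_{j<k}\phi_j$, take $b_k$ so large that, with $a_k=\lceil\gamma_kb_k\rceil$,
\[
a_k\ge kb_{k-1},\qquad b_k\ge a_k+4,\qquad b_k\ge2^k+\|\Phi_k\|_{C^k}.
\]
Put $g_k=2^{-a_k}$ and $\rho_k=2^{-b_k}$, and set
\[
\phi_k(u)=\delta2^{-k}\rho_k\sum_{z\in g_k\mathbb Z^d}\psi\Big(\frac{u-z}{\rho_k}\Big),\qquad \phi=\sum_{k\ge1}\phi_k.
\]
For $z\in g_k\mathbb Z^d$, call $z+[-\rho_k,2\rho_k]^d$ a \emph{bump} of generation $k$, and call $z+[0,\rho_k]^d$ its \emph{top}. Bumps of one generation are disjoint, because $\rho_k\le g_k/16$. Hence $|\nabla\phi_k|\le2^{-k}\min\{\varepsilon,1\}$, and $\phi$ is $C^1$ with $|\nabla\phi|\le\min\{\varepsilon,1\}$. Let $\mu$ be its graph measure, which does not depend on $\beta$. Since $\rho_{k+1}\le\rho_k^k$ and $2^k\le b_k$, we have
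\begin{equation}
\begin{aligned}
0\le\phi-\Phi_k&\le\rho_k&&\text{everywhere},\\
\phi-\Phi_k&\le\rho_k^k&&\text{off the bumps of generation }k,\\
\phi-\Phi_k&\ge\delta\rho_k/b_k&&\text{on their tops}.
\end{aligned}\label{eq:height}
\end{equation}

\begin{lemma}
\label{lem:tops}
Suppose that $u\in[0,1]^d$ lies in a top of generation $k$ for all $k$ in an infinite set along which $\gamma_k\to\gamma\in[0,1)$. Then, for every $\beta>1$, the point $x=(u,\phi(u))$ satisfies
\[
s(x)\le\min\Big\{1+\gamma(\beta-1),\ \frac1{1-\gamma}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $J_k(u',y)=(u',y-\Phi_k(u'))$. For $k>\ell$, the derivatives of $\Phi_k$ of order at most $\ell+1$ are bounded by $b_k$. By the chain rule there is $\alpha=\alpha(\beta,d)$ such that $b_k^{-\alpha}F\circ J_k\in\F$ for every $F\in\F$.

Take a large $k$ in the given set, with $u\in z+[0,\rho_k]^d$. Consider the following two choices of a function $f$ and numbers $t,w$:
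\begin{align*}
f&=b_k^{-\alpha}\,h_{z,g_k}\circ J_k,& t&=\kappa b_k^{-\alpha}g_k^{\beta-1}\rho_k,& w&=\rho_k;\\
f&=b_k^{-\alpha}\,h\circ J_k,& t&=\kappa b_k^{-\alpha}\rho_k,& w&=\rho_k/g_k.
\end{align*}
On the graph, each $f$ equals $(t/\rho_k)(\phi-\Phi_k)$ times a cutoff with values in $[0,1]$, and this cutoff is $1$ at $x$. In the first case the support of the cutoff meets only one bump of generation $k$. In the second case it may meet all of them, and their total mass is $(3\rho_k/g_k)^d$. In both cases the bumps it meets have mass at most $(3w)^d$. So (\ref{eq:height}) gives, once $2k\ge d+2$,
\[
f(x)\ge\delta t/b_k,\qquad \int f^2d\mu\le t^2\big((3w)^d+\rho_k^{2k-2}\big)\le(3^d+1)t^2w^d.
\]
Therefore $\omega_{n_k}(x)\ge\delta t/b_k$ for $n_k=\lfloor((3^d+1)t^2w^d)^{-1}\rfloor$.

Along the given set, $g_k=\rho_k^{\gamma+o(1)}$ and $b_k=\rho_k^{o(1)}$. Thus $w\to0$, $b_k=w^{o(1)}$ and $t=w^{s+o(1)}$, where $s=1+\gamma(\beta-1)$ in the first case and $s=1/(1-\gamma)$ in the second. It follows that $n_k\to\infty$ and $\omega_{n_k}(x)\ge n_k^{-s/(2s+d)-o(1)}$. By Lemma \ref{lem:modulus}(c), $s(x)\le s$.
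\end{proof}

\paragraph{The level sets.}
Fix $1\le s<\beta$, and let $\gamma=\gamma(s)=\max\{\frac{s-1}{\beta-1},\frac{s-1}s\}$. For this $\gamma$, the minimum in Lemma \ref{lem:tops} equals $s$. Choose an infinite set $\mathcal K$ along which $\gamma_k\to\gamma$.

Suppose first that $s=1$, so that $\gamma=0$. By Baire's theorem, the points interior to a top of generation $k$ for infinitely many $k\in\mathcal K$ form a dense $G_\delta$ subset of $[0,1]^d$. At the corresponding points of the graph, $s(x)=1$ for every $\beta$. By part (a), the level set has dimension zero.

Now suppose that $s>1$. Let $V\in[0,1]^d$ have independent binary digits. In each coordinate, the digits in positions $a_k+1,\dots,b_k$ are zero for $k\in\mathcal K$, and all other digits are fair coin flips. Then $V$ lies in a top of every generation $k\in\mathcal K$. By Lemma \ref{lem:tops}, the point $x_V=(V,\phi(V))$ always satisfies $s(x_V)\le s$.

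Let $\varphi(j)$ be the number of coin-flip positions among the first $j$. If $k\in\mathcal K$ and $a_k<j\le b_k$, then
\[
\frac{\varphi(j)}j\ge\frac{a_k-b_{k-1}}{b_k}\ge\Big(1-\frac1k\Big)\gamma_k.
\]
The ratio $\varphi(j)/j$ does not decrease at a coin-flip position, so its lower limit is at least $\gamma$. A ball of radius $2^{-j}$ contains $V$ with probability at most $4^d2^{-d\varphi(j)}$. Hence, for each $\gamma'<\gamma$, a ball of radius $r$ contains $x_V$ with probability $O(r^{d\gamma'})$. Summing over a cover shows that $x_V$ almost surely avoids any given set of Hausdorff dimension less than $d\gamma$.

By part (a) and strict monotonicity of $\gamma(\cdot)$, the set $\{x:s(x)<s\}$ is a countable union of such sets. Therefore $s(x_V)=s$ almost surely, and $\{x:s(x)=s\}$ must have dimension at least $d\gamma$. Part (a) gives the reverse inequality. \qed

\section{Regularity of the measure in Theorem \ref{theo:query}(b)}
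On the $j$th annulus, the radial map $r\mapsto\sqrt{r^2-r_j^2/4}$ has derivative in $[1,2/\sqrt3]$, and its ratio to $r$ lies in $[\sqrt3/2,1]$. For unit vectors $\theta,\theta'$ we have $|r\theta-r'\theta'|^2=(r-r')^2+rr'|\theta-\theta'|^2$. So the map (\ref{eq:stairs}) changes distances within one annulus by a factor of at most $2$. The pieces are dense in the support, so it suffices to consider $x$ in the $j$th piece and $0<r\le1$.

For the lower bound, suppose first that $r\le2r_{j-1}$. Since $r_j\le r_{j-1}/2$, the annulus contains an open ball of radius $r/8$ that lies within distance $r/2$ of the preimage of $x$. Hence $\mu(B(x,r))\ge(r/8)^d$. If instead $r>2r_{j-1}$, then $B(x,r)\supset B(0,r/2)$, which has mass $(r/2)^d$.

For the upper bound, if $r\ge|x|/2$ then $B(x,r)\subset B(0,3r)$, which has mass at most $(3r)^d$. Otherwise the norms of the points of $B(x,r)$ differ by a factor less than $3$. The ball then meets at most three pieces, each in mass at most $(4r)^d$. \qed

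\section{Proof of Theorem \ref{theo:Lp}(b)}
We may work in $\real^{d+1}$. For larger $D$, pad the points with zeros and let the functions ignore the extra coordinates.

For $p\le p_*$, take the uniform measure on the flat cube. Stone's lower bound \cite{S82} states that, for this design, the minimax $L^p$ error over a H\"older ball of smoothness $\beta$ is at least of order $n^{-\beta/(2\beta+d)}$.

For $p>p_*$, we use $\psi$ and the functions (\ref{eq:tests}) of Appendix \ref{app:graph}, with $\delta=1/(1+\|\nabla\psi\|_\infty)$. Integrating Lemma \ref{lem:modulus}(b) over $x$ shows that the minimax risk is at least $\int|f|^pd\mu/30$ for each $f\in\G_{n\mu}$.

Let $\rho=\tau_n/8$, let $\mu$ be the graph measure of $\delta\rho\,\psi(u/\rho)$, and let $f=h_{0,1}$. On the graph, $0\le f\le\rho$, and $f$ vanishes outside a set of mass at most $(3\rho)^d$. So $f\in\G_{n\mu}$. Also $f=\kappa\delta\rho$ on a set of mass at least $\rho^d$. The risk is therefore at least $(\kappa\delta)^p\rho^{p+d}/30$, which is a constant multiple of $\tau_n^{p+d}=\Psi_{n,p}^p$.

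For a measure independent of $n$, let $z_j=(1/j,0,\dots,0)$ and take the graph measure of
\[
\phi(u)=\delta\sum_{j\ge j_0}j^{-1}2^{-j}\,\psi\big(2^j(u-z_j)\big).
\]
If $j_0$ is large, the summands have disjoint supports, and the cube of side $j^{-2}$ centered at $z_j$ meets only the $j$th support. The gradients of the summands tend uniformly to zero, so $\phi$ is $C^1$ with $|\nabla\phi|\le1$. Given a large $n$, choose $j$ with $\tau_n/16<2^{-j}\le\tau_n/8$, and let $f=h_{z_j,j^{-2}}$. As before, $f\in\G_{n\mu}$. Now $f=\kappa\delta j^{1-2\beta}2^{-j}$ on a set of mass at least $2^{-jd}$. Since $j=O(\ln n)$, the claim follows. \qed

\end{document}
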